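# Backward Stability and a Sharp Memory Threshold for Limited-Memory Krylov and Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direct incomplete orthogonalization method DIOM($m$) and the limited-memory BFGS method LBFGS($m$) reproduce the conjugate gradient method (CG) in exact arithmetic, yet in floating-point arithmetic a larger memory $m$ is observed to save iterations. We determine what memory buys. We first prove that $k$ inexact iterations of DIOM($m$) are $k$ exact iterations of CG on a small perturbation of $\lceil (k+1)/(m+1)\rceil$ copies of the matrix. Logarithmically many bits suffice. The same holds for LBFGS($m$) with a suitably scaled initial matrix, with the number of bits multiplied by the number of copies. We deduce that if the matrix has $r\le m$ large outlying eigenvalues, rounding errors inflate the classical iteration bound by essentially the factor $(m+1)/(m+1-r)$ at most. Finally, we construct errors showing that this factor is asymptotically exact for DIOM, and that both methods can be slowed down by a factor of order $r$ when $m\le r/2$. On one class of problems and at one precision, memory $2r$ guarantees $4r$ iterations, while memory $r/2$ can require $\Omega(r^2)$.

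**Key words.** Conjugate gradient method, DIOM, LBFGS, reorthogonalization, backward stability, outlying eigenvalues

**MSC codes.** 65F10, 65F25, 65G50, 90C20, 90C53

## 1. Introduction

Consider the quadratic problem
$$
\min_{x\in\mathbb R^n}\ \tfrac12 x^TAx-b^Tx, \tag{1.1}
$$
where $A$ is symmetric positive definite (SPD), with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and condition number $\kappa=\lambda_1/\lambda_n$. Such problems supply the steps of Newton and trust-region methods, and are commonly solved by CG [8]. One strength of CG is its indifference to a few large eigenvalues. If $\lambda_{r+1}\le\chi\lambda_n$, it reduces the energy norm of the error by a factor $\varepsilon$ in about
$$
r+\frac{\log(2/\varepsilon)}{\log(1/\theta)}\quad\text{iterations},\qquad \theta=\frac{\sqrt\chi-1}{\sqrt\chi+1}, \tag{1.2}
$$
however large $\lambda_1,\dots,\lambda_r$ may be [2]. Rounding errors destroy this property, because each outlier returns and must be eliminated again.

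Bourhis, Cordelier, Dussault, Mouhtal and Orban [3] propose replacing CG with DIOM($m$) or LBFGS($m$), which store about $2m$ vectors. In their experiments, both methods beat CG on ill-conditioned systems once $m$ is large enough. Their theory concerns exact arithmetic, where $m$ has no effect. It therefore does not say whether a sliding window of $m$ vectors guarantees any improvement, or how large $m$ must be. We answer both questions.

### Related research

Greenbaum [6] proved that finite-precision CG behaves like exact CG on a larger matrix whose eigenvalues cluster about those of $A$. Notay [12] studied the resulting delay for isolated eigenvalues.

The closest work to ours is that of Chen [4, Theorem 5.7]. By iterating a construction of Paige [14], he shows that $k$ inexact Lanczos steps are exact for a matrix near $k+1$ copies of $A$, with a perturbation linear in the unit roundoff. Knyazev [9] notes that summing the blocks recovers the computed vectors. These results concern the process without reorthogonalization. With $k+1$ copies, the outliers outnumber the iterations, and (1.2) does not follow. Our Lemma 3.1 is Chen's construction, together with the observation that orthogonality within a window makes it terminate early. The work in Sections 4 and 5 lies in proving that DIOM and LBFGS satisfy its hypotheses.

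At the other extreme, selective and partial reorthogonalization [16, 18] and the modified Gram–Schmidt Arnoldi process [7, 15] are well understood, but they retain the whole basis. The link between the residual norm and loss of orthogonality found in [7] reappears in Lemma 3.2. The exact-arithmetic termination of LBFGS is treated in [10, 11], and its sensitivity to roundoff is studied experimentally in [5]. The stability of solvers in the presence of outliers is raised as an open direction in [1, §2.4]. We are not aware of an earlier finite-precision convergence bound for either method that improves with $m$.

### Contributions

1. DIOM($m$) is backward stable with respect to $N=\lceil (k+1)/(m+1)\rceil$ copies of $A$, using $O(\log(nk\kappa/\varepsilon))$ bits (Theorem 4.1).
2. The same holds for the two-loop recursion of LBFGS($m$) with $H_0=\gamma I\succeq A^{-1}$, using $N$ times as many bits (Theorem 5.1).
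3. Both methods attain (1.2), up to the factor $(m+1)/(m+1-r)$ and a term logarithmic in $k$ (Theorem 6.1). With full memory, quadratic termination survives at logarithmic precision (Corollary 6.2).
4. An explicit construction (Theorem 7.1) shows that the factor is asymptotically exact for DIOM, and that memory of order $r$ is necessary for both methods (Corollaries 7.2 and 7.3).

### Notation

Vector and matrix indices start at $0$. The canonical basis is $e_0,e_1,\dots$, the vector of ones is $\mathbf 1$, and norms are Euclidean or spectral. We fix an iteration budget $k\ge1$ and a tolerance $0<\varepsilon\le\frac12$, and set
$$
\Gamma=2k\kappa/\varepsilon\ge4,\qquad N=\lceil (k+1)/(m+1)\rceil .
$$
The symbol $O_*(\eta)$ denotes a scalar, vector or matrix of norm at most $\Gamma^a\eta$, where $a$ is an absolute constant. We call $\eta$ *small* if $\eta\le\Gamma^{-a}$ for a sufficiently large absolute constant $a$. In our inductions, each estimate is derived afresh from the stated hypothesis, so these exponents do not grow with the iteration.

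## 2. Background

### 2.1. The two methods

Both methods start from $x_0=0$. They stop at the first $j$ for which the computed residual norm, $|\zeta_j|$ or $\|g_j\|$, is at most $\varepsilon\|b\|$.

**Algorithm 2.1** (DIOM($m$), $m\ge2$ [3, 17]). Set $\zeta_0=\|b\|$ and $v_0=b/\zeta_0$. For $j=0,1,\dots$, with $j_*=\max(0,j-m+1)$:

1. Set $w=Av_j$. For $i=j_*,\dots,j$, set $t_{ij}=v_i^Tw$ and $w\leftarrow w-t_{ij}v_i$.
2. Set $t_{j+1,j}=\|w\|$ and $v_{j+1}=w/t_{j+1,j}$ (any unit vector if $w=0$).
3. Set $u_{j_*j}=t_{j_*j}$, and $u_{ij}=t_{ij}-\mu_iu_{i-1,j}$ for $j_*<i\le j$.
4. Set $d_j=(v_j-\sum_{i=j_*}^{j-1}u_{ij}d_i)/u_{jj}$ and $x_{j+1}=x_j+\zeta_jd_j$.
5. Set $\mu_{j+1}=t_{j+1,j}/u_{jj}$ and $\zeta_{j+1}=-\mu_{j+1}\zeta_j$.

With this indexing, $m=2$ is the Lanczos form of CG.

**Algorithm 2.2** (LBFGS($m$), $m\ge1$, $H_0=\gamma I$ [3, 11]). Set $g_0=-b$. For $j=0,1,\dots$, with $j_*=\max(0,j-m)$:

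1. Set $w=g_j$. For $i=j-1,\dots,j_*$, set $\phi_{ij}=s_i^Tw/s_i^Ty_i$ and $w\leftarrow w-\phi_{ij}y_i$.
2. Set $w\leftarrow\gamma w$. For $i=j_*,\dots,j-1$, set $w\leftarrow w+(\phi_{ij}-y_i^Tw/s_i^Ty_i)s_i$.
3. Set $d_j=-w$, compute $Ad_j$, and set $\alpha_j=-g_j^Td_j/d_j^TAd_j$.
4. Set $s_j=\alpha_jd_j$, $y_j=\alpha_jAd_j$, $x_{j+1}=x_j+s_j$ and $g_{j+1}=g_j+y_j$.

### 2.2. Rounding errors and stability

We use a normwise model of arithmetic, as in [4].

**Assumption 2.3.** The errors in computing $Av$, $u^Tv$ and $u+\alpha v$ are at most $\delta\|A\|\|v\|$, $\delta\|u\|\|v\|$ and $\delta(\|u\|+|\alpha|\|v\|)$, respectively. Scalar operations, norms and scalings have relative error at most $\delta$. The errors are otherwise arbitrary.

Barring underflow and overflow, standard floating-point arithmetic satisfies this assumption with $\delta$ equal to $O(n^{3/2})$ times the unit roundoff. The model is invariant under scaling, so from here to the end of Section 6 we take $\|A\|=\|b\|=1$.

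**Definition 2.4.** A run is *$\Delta$-stable* if it is well defined until it stops or completes $k$ iterations, and one of the following holds.

1. It stops at some $j\le k$, and $\|b-Ax_j\|\le\varepsilon+\Delta$.
2. It does not stop within $k$ iterations, and there is a symmetric $E$ with $\|E\|\le\Delta$ that has the following property. Let $\hat x_j$ and $\hat r_j$ be the iterates and residuals of *exact* CG, started at zero, on
$$
(I_N\otimes A+E)\,\hat x=e_0\otimes b .
$$
Then, for all $j\le k$, we have $\|x_j-(\mathbf 1^T\otimes I_n)\hat x_j\|\le\Delta$, and both $\|b-Ax_j\|$ and the computed residual norm are within $\Delta$ of $\|\hat r_j\|$.

The iterations that precede a stop are described by the second alternative with a smaller $k$.

## 3. Relationship between inexact and exact recurrences

Let $j\le k$. Unit vectors $v_0,\dots,v_j$, together with scalars $\tau_i$ and $\nu_i\ge0$ of size $O_*(1)$, form an *$\eta$-recurrence of length $j$* if, with $\nu_{-1}=0$,
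$$
\|Av_i-\nu_{i-1}v_{i-1}-\tau_iv_i-\nu_iv_{i+1}\|\le\eta,\qquad \nu_i|v_i^Tv_{i+1}|\le\eta\qquad(i<j). \tag{3.1}
$$
It has *window* $m\ge0$ if $|v_i^Tv_l|\le\eta$ whenever $0<l-i\le m$. Every $\eta$-recurrence has window $0$.

Let $V_i=[v_0\cdots v_{i-1}]$, and let $T_i$ be the symmetric tridiagonal matrix with diagonal $\tau_0,\dots,\tau_{i-1}$ and off-diagonal $\nu_0,\dots,\nu_{i-2}$. When $T_i\succ0$, we put
$$
\rho_0=1,\qquad \rho_i=\frac{\nu_0\cdots\nu_{i-1}}{\det T_i}=(-1)^{i-1}\nu_{i-1}\,e_{i-1}^TT_i^{-1}e_0 .
$$
If $v_0=b$ and $T_i^{-1}=O_*(1)$, then (3.1) gives
$$
b-AV_iT_i^{-1}e_0=(-1)^i\rho_iv_i+O_*(\eta). \tag{3.2}
$$

For $m=0$, the next result and its proof are due to Chen [4]. They rest on identities of Paige [13, 14].

**Lemma 3.1.** *Let $\eta$ be small, consider an $\eta$-recurrence of length $j$ with window $m$, and let $N'=\lceil (j+1)/(m+1)\rceil$. There are a symmetric $E=O_*(\eta)$ and orthonormal vectors $q_0=e_0\otimes v_0,q_1,\dots,q_j$ such that*
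$$
(I_{N'}\otimes A+E)q_i=\nu_{i-1}q_{i-1}+\tau_iq_i+\nu_iq_{i+1}\quad(i<j),
$$
*and $(\mathbf 1^T\otimes I_n)q_i=v_i+O_*(\eta)$ for $i\le j$. In particular, the eigenvalues of $T_j$ are within $O_*(\eta)$ of $[\lambda_n,1]$.*

*Proof.* Let $V=V_{j+1}$, let $T=T_{j+1}$ with $\tau_j=0$, and let $D$ consist of the first $j$ columns of $I_{j+1}$. Then $AVD=VTD+O_*(\eta)$. Write $G=V^TV=I+R+R^T$ with $R$ strictly upper triangular.

The matrix $M=RT-TR$ is upper triangular and satisfies $M-M^T=GT-TG$. For $i<l<j$, the symmetry of $A$ and (3.1) give $|M_{il}|\le2\eta$. For $i<j$, the entry $M_{ii}=\nu_iv_i^Tv_{i+1}-\nu_{i-1}v_{i-1}^Tv_i$ obeys the same bound. Hence $MD=O_*(\eta)$.

Put $C=(I+R)^{-1}$ and $S=I-C$. Then
$$
C^TGC=C+C^T-C^TC=I-S^TS,
$$
so $\|S\|\le1$ and $\|C\|\le2$. Every upper triangular $X$ satisfies $XD=D(D^TXD)$. Since $TS-ST=-CMC$, we obtain $(TS-ST)D=O_*(\eta)$. Telescoping gives $(TS^l-S^lT)D=O_*(\eta)$ for $l\le N'$.

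Stack the blocks $VCS^l=V(S^l-S^{l+1})$, for $0\le l<N'$, into a matrix $W$. Then
$$
(I_{N'}\otimes A)WD=WTD+O_*(\eta),
$$
$$
W^TW=I-(S^{N'})^TS^{N'},\qquad(\mathbf 1^T\otimes I_n)W=V(I-S^{N'}).
$$

We now use the window. Delete the first $m$ superdiagonals of $R$ to obtain $R'=R+O_*(\eta)$, and set $S'=I-(I+R')^{-1}=S+O_*(\eta)$. The entry $S'_{il}$ vanishes unless $l-i\ge m+1$. Because $N'(m+1)>j$, we have $(S')^{N'}=0$. As $\|S\|\le1$ and $\eta$ is small, $S^{N'}=O_*(\eta)$.

Thus $Q=W(W^TW)^{-1/2}=W+O_*(\eta)$ has orthonormal columns $q_i$, and $Se_0=0$ gives $q_0=e_0\otimes v_0$. Let $Z=QD$ and $F=(I_{N'}\otimes A)Z-QTD=O_*(\eta)$. The matrix $Z^TF$ is symmetric, so
$$
E=-FZ^T-ZF^T+Z(Z^TF)Z^T
$$
is symmetric and satisfies $EZ=-F$. The last claim follows from $T_j=Z^T(I_{N'}\otimes A+E)Z$. ∎

In both methods, the orthogonality errors inside the window will obey a scalar recurrence of the following form.

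**Lemma 3.2.** *Suppose that the spectrum of $T_j$ lies in $[1/(2\kappa),2]$, that $\rho_i\ge\varepsilon/2$ for $i\le j$, and that $0\le\sigma\le\lambda_{\min}(T_j)$. If $\omega_0=0$ and*
$$
|\nu_{i-1}\omega_{i-1}+(\tau_i-\sigma)\omega_i+\nu_i\omega_{i+1}|\le\eta\qquad(i<j),
$$
*then $\omega_i=O_*(\eta)$ for all $i\le j$.*

*Proof.* By linearity, it suffices to bound the response to a unit right-hand side in equation $l$. For $l\le i<j$, that response is
$$
|\omega_{i+1}|=\frac{\det(T'-\sigma I)}{\nu_l\cdots\nu_i}\le\frac{\det T'}{\nu_l\cdots\nu_i},
$$
where $T'$ is the principal submatrix on indices $l+1,\dots,i$, and an empty determinant equals $1$.

Let $Z\succeq I/(2\kappa)$ be the Schur complement of $T_{l+1}$ in $T_{i+1}$. The matrix $T'$ is obtained by adding a number in $[0,2]$ to the first diagonal entry of $Z$. Hence
$$
\det T'\le(1+4\kappa)\det Z\le5\kappa\,\frac{\det T_{i+1}}{\det T_{l+1}}.
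$$
Since $\rho_l\le4\kappa$ and $\det T_l/\det T_{l+1}\le2\kappa$,
$$
|\omega_{i+1}|\le5\kappa\,\frac{\rho_l}{\rho_{i+1}}\,\frac{\det T_l}{\det T_{l+1}}\le\frac{80\kappa^3}{\varepsilon}.\qquad∎
$$

## 4. The direct incomplete orthogonalization method

A sliding window creates a feedback loop. Corrections made in earlier iterations involve vectors that have since left the window. Those vectors may be far from orthogonal to the current one, so old corrections generate new ones. The first step of the next proof shows, by Bessel's inequality, that this feedback cannot grow exponentially.

**Theorem 4.1.** *Let Assumption 2.3 hold. There is an absolute constant $c$ such that, for every $m\ge2$, if $\delta\le\Gamma^{-2c}$, then every run of DIOM($m$) is $\Gamma^c\delta$-stable.*

*Proof.* Replace each computed $v_l$ by a unit vector within $O(\delta)$ of it, taking $v_0=b$. A projection increases $\|w\|$ by a factor of at most $1+O(\delta)$, so all intermediate vectors $w$ and all $t_{il}$ are bounded by $2$. Immediately after the projection against $v_i$, we have $v_i^Tw=O(\delta)$. Therefore
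$$
Av_l=\sum_{h=l_*}^{l+1}t_{hl}v_h+O_*(\delta),\qquad
\sum_{h=i+1}^{l+1}t_{hl}\,v_i^Tv_h=O_*(\delta)\quad(l_*\le i\le l). \tag{4.1}
$$

Let $\eta=\Gamma^a\delta$, where $a$ is fixed in Step 3. Our induction hypothesis is that $j$ iterations have been completed without stopping, and that
$$
\varepsilon\le|\zeta_l|\le5\kappa\quad(l\le j),\qquad |v_i^Tv_l|\le\eta\quad(0<l-i\le m,\ l\le j). \tag{4.2}
$$
It holds for $j=0$. Assume it for some $j<k$, and carry out iteration $j$.

*Step 1: the recurrence is almost tridiagonal.* For $l\le j$, set $\tau_l=t_{ll}$ and $\nu_l=t_{l+1,l}$, and define
$$
\xi_{l-1,l}=t_{l-1,l}-\nu_{l-1},\qquad \xi_{il}=t_{il}\quad(l_*\le i\le l-2),\qquad f_l=\sum_{i=l_*}^{l-1}\xi_{il}v_i .
$$
Then
$$
Av_l=\nu_{l-1}v_{l-1}+\tau_lv_l+\nu_lv_{l+1}+f_l+O_*(\delta). \tag{4.3}
$$
Let $l_*\le i<l\le j$. By (4.1) and (4.2), $t_{il}=v_i^TAv_l+O_*(\eta)$. Evaluate $v_l^TAv_i$ using (4.3) at index $i$. Because $l-(i-1)\le m$, the first three terms contribute $O_*(\eta)$, apart from $\nu_i$ when $l=i+1$. Hence
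$$
\xi_{il}=f_i^Tv_l+O_*(\eta). \tag{4.4}
$$

The Gram matrix of any $m$ or fewer consecutive vectors among $v_0,\dots,v_j$ has norm at most $1+k\eta$. It follows that
$$
\sum_{l=i+1}^{\min(j,\,i+m-1)}(f_i^Tv_l)^2\le(1+k\eta)\|f_i\|^2\le(1+k\eta)^2\sum_h\xi_{hi}^2 .
$$
In other words, row $i$ of the array $(\xi_{il})$ is essentially no longer than column $i$. Let $\Xi_l$ be the Frobenius norm of columns $0,\dots,l$ of that array. Summing over rows $i<l$ and using (4.4) gives
$$
\Xi_l\le(1+k\eta)\,\Xi_{l-1}+O_*(\eta),\qquad \Xi_0=0 .
$$
Thus $\Xi_j=O_*(\eta)$.

The second relation in (4.1), with $i=l$, bounds $\nu_l|v_l^Tv_{l+1}|$. Together with (4.3), it shows that $v_0,\dots,v_{j+1}$ form an $O_*(\eta)$-recurrence. By Lemma 3.1 with window $0$, the spectrum of $T_{j+1}$ lies in $[1/(2\kappa),2]$.

*Step 2: the iterates.* Let $L$ be unit lower bidiagonal with subdiagonal $\mu_1,\dots,\mu_j$. Let $U=(u_{il})_{i,l\le j}$ and $z=(\zeta_0,\dots,\zeta_j)^T$. Since $\mu_i=-(1+O(\delta))\zeta_i/\zeta_{i-1}$, products of consecutive multipliers telescope. By (4.2), both $L$ and $L^{-1}$ are therefore $O_*(1)$.

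Lines 3 and 5 of the algorithm and Step 1 give
$$
LU=T_{j+1}+O_*(\eta)+O_*(\delta\|U\|).
$$
We deduce in turn that $U=O_*(1)$, that $LU=T_{j+1}+O_*(\eta)$, and that $U^{-1}=O_*(1)$. In particular, $u_{jj}\ne0$.

With $Y=[d_0\cdots d_j]$, lines 4 and 5 give $YU=V_{j+1}+O_*(\delta(1+\|Y\|))$ and $Lz=e_0+O_*(\delta)$. Hence $Y=V_{j+1}U^{-1}+O_*(\delta)$ and $x_{j+1}=Yz+O_*(\delta)$. As $\zeta_j/u_{jj}=e_j^TU^{-1}z$, we conclude that
$$
x_{j+1}=V_{j+1}T_{j+1}^{-1}e_0+O_*(\eta),\qquad |\zeta_{j+1}|=\rho_{j+1}+O_*(\eta)\le5\kappa. \tag{4.5}
$$
If the method stops here, (3.2) gives the first alternative of Definition 2.4.

*Step 3: orthogonality in the window.* Otherwise, $\rho_l\ge\varepsilon/2$ for $l\le j+1$. Fix $i$ with $j_*\le i\le j$. Put $\omega_l=v_i^Tv_l$ for $l>i$, and $\omega_l=0$ for $l\le i$. By (4.1),
$$
\nu_{l-1}\omega_{l-1}+\tau_l\omega_l+\nu_l\omega_{l+1}=-\sum_h\xi_{hl}\omega_h+O_*(\delta)=O_*(\delta+\eta^2)\qquad(l\le j).
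$$
Lemma 3.2 with $\sigma=0$ yields $|v_i^Tv_{j+1}|\le\Gamma^{a_0}(\delta+\eta^2)$, where $a_0$ does not depend on $a$. Choose $a=a_0+1$. Then choose $c$ so large that $\eta$ is small and $\eta^2\le\delta$. This proves (4.2) for $j+1$.

If $k$ iterations pass without stopping, we have an $O_*(\delta)$-recurrence of length $k$ with window $m$. The vectors $q_i$ of Lemma 3.1 are exact Lanczos vectors of $I_N\otimes A+E\succ0$. Exact CG therefore has iterates $[q_0\cdots q_{j-1}]T_j^{-1}e_0$ and residual norms $\rho_j$. After increasing $c$, (3.2) and (4.5) give the second alternative. ∎

## 5. The limited-memory BFGS method

The condition on $\gamma$ below holds for the choice $H_0=I$ of [3] whenever $A\succeq I$ before normalization.

**Theorem 5.1.** *Let Assumption 2.3 hold. There is an absolute constant $c$ such that, for every $m\ge1$ and $\gamma\ge1/\lambda_n$, if $\delta\le\Gamma^{-2cN}$, then every run of LBFGS($m$) is $\Gamma^{cN}\delta$-stable.*

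*Proof.* Put $\sigma=1/\gamma$ and $\pi_i=s_i^Ty_i$. For the analysis, divide the second loop and $d_l$ by $\gamma$, and multiply $\alpha_l$ by $\gamma$. This changes neither $s_l$, $y_l$ nor the relative errors. At iteration $l$, the second loop now adds $\psi_{il}s_i$ to $w$, where $\psi_{il}$ is the computed value of $\sigma\phi_{il}-y_i^Tw/\pi_i$.

Set $\beta_l=\|g_l\|^2/\|g_{l-1}\|^2$, and omit terms containing $\beta_0$. Set $\omega_{il}=s_i^Tg_l$ for $i<l$, and $\omega_{il}=0$ otherwise.

For any $d_l\ne0$, the error in $\alpha_l$ is $O(\kappa^2\delta)\|g_l\|/\|d_l\|$, and an exact line search does not increase $g^TA^{-1}g$. Hence $\|g_l\|\le2\sqrt\kappa$, $s_l=O_*(1)$, and
$$
\begin{gathered}
y_l=As_l+O_*(\delta)=g_{l+1}-g_l+O_*(\delta),\qquad Ax_l-b=g_l+O_*(\delta),\\
d_l^Tg_{l+1}=O_*(\delta\|d_l\|),\qquad\omega_{l,l+1}=O_*(\delta).
\end{gathered}\tag{5.1}
$$
By the symmetry of $A$, for $i<h$,
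$$
y_i^Ts_h=s_i^Ty_h+O_*(\delta)=\omega_{i,h+1}-\omega_{ih}+O_*(\delta). \tag{5.2}
$$

Let $\eta=\Gamma^a\delta$ and $\eta'=\Gamma^{a'N}\eta$, where $a$ and $a'$ are fixed below. Our induction hypothesis is that $j$ iterations have been completed without stopping, so that $\|g_l\|\ge\varepsilon/2$ for $l\le j$, and that
$$
|\omega_{il}|\le\eta\qquad(l-i\le m+1,\ l\le j), \tag{5.3}
$$
$$
\|d_l+g_l-\beta_ld_{l-1}\|\le\eta'\qquad(l<j). \tag{5.4}
$$
It holds for $j=0$. Assume it for some $j<k$.

*Step 1: magnitudes.* Dividing the vectors in (5.4) by $\|g_l\|^2$ and summing gives $d_l=O_*(1)$. By (5.1) and (5.4), $-g_l^Td_l\ge\|g_l\|^2/2$. Thus, for $l<j$, the quantities $\|d_l\|$, $\alpha_l$ and $\pi_l$ are positive, and they and their reciprocals are $O_*(1)$.

*Step 2: the two loops.* Let $l\le j$. Up to rounding errors, each loop solves a triangular system with diagonal entries $\pi_i$. Its off-diagonal entries are products $s_i^Ty_h$ with $l_*\le i<h<l$, which are $O_*(\eta)$ by (5.2) and (5.3). The rounding errors are $O_*(\delta)$ times one plus the largest computed coefficient. Since both systems are nearly diagonal,
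$$
\begin{gathered}
\phi_{il}=\frac{\omega_{il}}{\pi_i}+O_*(\delta+\eta^2),\qquad
\psi_{il}=-\frac{y_i^Tg_l}{\pi_i}+O_*(\eta),\\
d_l=-g_l-\sum_{i=l_*}^{l-1}\psi_{il}s_i+O_*(\eta).
\end{gathered}\tag{5.5}
$$

*Step 3: the direction is almost that of CG.* For $i<j$ and $i\le l\le j$, the last formula gives
$$
g_i^Tg_l=-d_i^Tg_l-\sum_{h=i_*}^{i-1}\psi_{hi}\omega_{hl}+O_*(\eta).
$$
Taking $l=i$ shows that $\pi_i=\alpha_i\|g_i\|^2+O_*(\eta)$. For $0<l-i\le m$, we obtain from (5.3)
$$
g_i^Tg_l=O_*\big(\eta+\max\{|\psi_{hi}|: i_*\le h\le l-m-2\}\big),
$$
where an empty maximum is zero. It is empty when $l=i+1$, so (5.5) gives
$$
\psi_{l-1,l}=-\beta_l/\alpha_{l-1}+O_*(\eta). \tag{5.6}
$$

For $l_*\le i\le l-2$, the same estimates give, with an absolute constant $a_1$,
$$
|\psi_{il}|\le\Gamma^{a_1}\big(\eta+\max\{|\psi_{hi'}|: i'\in\{i,i+1\},\ i'_*\le h\le l-m-2\}\big).
$$
Every coefficient on the right has $h\le i'-2$, so this inequality applies to it as well. Its index sum satisfies $h+i'\le i+l-(m+1)$. Since $i+l<2N(m+1)$, the maximum is empty after at most $2N$ substitutions. Therefore
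$$
|\psi_{il}|\le(2\Gamma^{a_1})^{2N}\eta\qquad(l_*\le i\le l-2). \tag{5.7}
$$

For a suitable absolute $a'$, (5.5)–(5.7) prove (5.4) for $l=j$, and the bound in (5.7) is at most $\eta'$. Step 1 now applies to $l=j$, so iteration $j$ is well defined. If the method stops, (5.1) gives the first alternative of Definition 2.4. Assume that it does not.

*Step 4: a recurrence for the errors.* Let $l\le j$ and $l_*\le i<l$. Immediately after the update with $s_i$ in the second loop, $y_i^Tw=\sigma\phi_{il}\pi_i+O_*(\delta)$. Accounting for the later updates,
$$
-y_i^Td_l=\sigma\omega_{il}+\sum_{h=i+1}^{l-1}\psi_{hl}\,y_i^Ts_h+O_*(\delta+\eta^2).
$$
The terms with $h\le l-2$ are $O_*(\eta\eta')$. By (5.2) and (5.6),
$$
\frac{\omega_{i,l+1}-\omega_{il}}{\alpha_l}+\sigma\omega_{il}-\frac{\beta_l}{\alpha_{l-1}}(\omega_{il}-\omega_{i,l-1})=O_*(\delta+\eta\eta'). \tag{5.8}
$$
For $l=i+1$, the last term on the left may be included because $\omega_{i,i+1}=O_*(\delta)$. For the same reason, (5.8) also holds for $l\le i$. It therefore holds for all $i\le j$ and $l\le\min(j,i+m)$.

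*Step 5: orthogonality in the window.* One application of (5.8) gives the preliminary bound $\omega_{i,j+1}=O_*(\eta)$ for $i\ge j-m$. With (5.4), this implies $g_i^Tg_l=O_*(\eta')$ whenever $0<l-i\le m$ and $l\le j+1$. Define
$$
v_l=(-1)^{l+1}\frac{g_l}{\|g_l\|},\qquad \tau_l=\frac1{\alpha_l}+\frac{\beta_l}{\alpha_{l-1}},\qquad \nu_l=\frac{\sqrt{\beta_{l+1}}}{\alpha_l}.
$$
Apply $A$ to the vector in (5.4), and use $Ad_l=(g_{l+1}-g_l)/\alpha_l+O_*(\delta)$. We find that $v_0,\dots,v_{j+1}$ form an $O_*(\eta')$-recurrence with window $m$. The pivots of $T_{j+1}$ are $1/\alpha_l$, so $\rho_l=\|g_l\|$.

By Lemma 3.1, the spectrum of $T_{j+1}$ lies in $[1/(2\kappa),2]$. Because $\sigma\le\lambda_n$, the number $\sigma'=\min(\sigma,\lambda_{\min}(T_{j+1}))$ equals $\sigma+O_*(\eta')$. We may thus replace $\sigma$ by $\sigma'$ in (5.8).

For $j_*\le i\le j$, the result is the recurrence of Lemma 3.2 for the sequence $(-1)^l\omega_{il}/\|g_l\|$. Hence
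$$
|\omega_{i,j+1}|\le\Gamma^{a_2}(\delta+\eta\eta'),
$$
where $a_2$ does not depend on $a$. Choose $a=a_2+1$. Then choose $c$ so large that $\eta'$ is small and $\eta\eta'\le\delta$. This proves (5.3) for $j+1$.

Finally, (3.2) and (5.1) give $x_l=V_lT_l^{-1}e_0+O_*(\eta')$. We conclude with Lemma 3.1, as in Theorem 4.1. ∎

## 6. Convergence in the presence of outlying eigenvalues

From now on, $c\ge4$ is an integer for which both preceding theorems hold. Their point is that $N$ copies of $A$ have only $rN$ outliers, which is fewer than $k$ when $m\ge r$ and $k$ is large.

**Theorem 6.1.** *Let the hypotheses of Theorem 4.1 or Theorem 5.1 hold. Suppose that $0\le r\le m$, $r<n$, $\chi\ge2$ and $\lambda_{r+1}\le\chi\lambda_n$. Let $\theta$ be as in (1.2). If*
$$
k\ \ge\ \frac{m+1}{m+1-r}\left(r+\frac{\log(9\sqrt{k+1}/\varepsilon)}{\log(1/\theta)}\right), \tag{6.1}
$$
*then the corresponding method stops at some $j\le k$, and $\|b-Ax_j\|\le2\varepsilon$.*

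*Proof.* The run is $\Delta$-stable with $\Delta\le\Gamma^{-4}$, so it suffices to exclude the second alternative of Definition 2.4. Suppose that it holds, and let $\hat A=I_N\otimes A+E$.

By Weyl's inequality, all but the $rN$ largest eigenvalues of $\hat A$ lie in $[\lambda_n-\Delta,\chi\lambda_n+\Delta]$. The ratio of these endpoints is at most $\chi(1+3\kappa\Delta)$. Since $\mathrm d\log\theta/\mathrm d\log\chi\le\sqrt2$ for $\chi\ge2$, the Chebyshev factor $\theta'$ of this interval satisfies $(\theta'/\theta)^k\le2$.

Because $N\le1+k/(m+1)$, condition (6.1) gives $k-rN>0$ and
$$
\theta^{k-rN}\le\frac{\varepsilon}{9\sqrt{k+1}}.
$$
Take the Chebyshev polynomial of degree $k-rN$ for the interval, normalized to equal $1$ at $0$. Multiply it by $1-\lambda/\hat\lambda$ for each of the $rN$ largest eigenvalues $\hat\lambda$ of $\hat A$. These factors lie in $[0,1]$ at the remaining eigenvalues. The product $\varphi$ has degree $k$, satisfies $\varphi(0)=1$, and obeys
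$$
\|\varphi(\hat A)\hat r_0\|\le4\theta^{k-rN}<\frac{\varepsilon}{2\sqrt{k+1}} .
$$

However, $\varphi(\hat A)\hat r_0$ is an affine combination of the orthogonal vectors $\hat r_0,\dots,\hat r_k$, each of norm at least $\varepsilon/2$. Its norm is therefore at least $\varepsilon/(2\sqrt{k+1})$, a contradiction. ∎

Neither method needs to know $r$ or $\chi$, and no spectral gap is required. Taking $r=\lfloor m/2\rfloor<n$ shows that the iteration count is governed by $\lambda_{\lfloor m/2\rfloor+1}/\lambda_n$ instead of $\kappa$.

**Corollary 6.2.** *Let $m\ge n$, $k=n$ and $\delta\le\Gamma^{-2c}$. Then DIOM($m$), and LBFGS($m$) with $\gamma\ge1/\lambda_n$, stop within $n$ iterations with a residual norm of at most $2\varepsilon$.*

*Proof.* Here $N=1$. Exact CG in dimension $n$ has $\hat r_n=0$, which excludes the second alternative of Definition 2.4. ∎

The statement for DIOM is close to known results on GMRES [15]. The statement for LBFGS is a finite-precision form of the quadratic termination of BFGS.

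## 7. Sharpness of the memory threshold

We now construct runs in which, out of every $r+s$ iterations, $r$ are spent on the same $r$ outliers and only $s$ make progress. The vectors in the window remain exactly orthogonal, so the memory never makes a correction. In this section $A$ is not normalized, and $N$ is a free parameter.

**Theorem 7.1.** *There is an absolute constant $C$ with the following property. Let $r,\ell,N\ge1$, $m\ge2$ and $s>2\ell$ be integers. Put $P=r+s$ and $h=1+\lceil r/(s-2\ell)\rceil$, and assume that*
$$
P\ge m+2\ell h. \tag{7.1}
$$
*Let $0<\theta<1$ and $\Lambda\ge2Ch^4/(1-\theta)^2$, and set*
$$
\vartheta=2h^3/\Lambda,\qquad\Delta=C\sqrt N\,\Lambda\,\vartheta^{\ell/2}.
$$
*There are an SPD matrix $A$ of order $(N+1)P$ and a unit vector $b$ such that:*

1. *$r$ eigenvalues of $A$ lie in $[4\Lambda/h^2,5\Lambda]$, and the others are within $Ch^4/\Lambda$ of $[(1-\theta)^2,(1+\theta)^2]$;*
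2. *DIOM($m$), and LBFGS($m$) with any $\gamma>0$, have runs in which only the products $Av$ are inexact, with errors at most $\Delta\|v\|$, and whose computed residual norms satisfy*
$$
\rho_j\ge\theta^{\,s(1+j/P)}\qquad(j<NP).
$$

*The true residual norms differ from $\rho_j$ by at most $2\Delta/(1-\theta)^2$. The scaling $\gamma$ may change at every iteration.*

*Proof.* In this proof, $O(\cdot)$ hides absolute constants only.

*Step 1: a periodic tridiagonal matrix.* Split the indices $0,\dots,NP-1$ into $N$ periods of length $P$. Split each period, in the same way, into $s$ intervals called clusters. The first $\ell$ and last $\ell$ clusters of a period are singletons, and the others have size at most $h$. This is possible by the definition of $h$. Number all clusters consecutively from $0$, and let $n_i$ be the size of cluster $i$.

We prescribe residual norms and step lengths, a parametrization that goes back to [8]. For $j$ in cluster $i$, set
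$$
\rho_j=\sqrt{n_i}\,\theta^i,\qquad
\frac1{\alpha_j}=\begin{cases}n_i&\text{if $j$ is last in its cluster},\\ \Lambda&\text{otherwise.}\end{cases}
$$
Then $\rho_0=1$, and $i\le s(1+j/P)$ gives the stated bound on $\rho_j$. Define
$$
T=\sum_{j<NP}\alpha_j^{-1}z_jz_j^T,\qquad z_j=e_j-\frac{\rho_{j+1}}{\rho_j}e_{j+1}\ \ (j<NP-1),\qquad z_{NP-1}=e_{NP-1}.
$$
The vector $u=(1/\rho_j)_j$ is orthogonal to every $z_j$ but the last. Its restriction to any period is a multiple of its restriction $\bar u$ to the first.

Write $T=I_N\otimes B+J$, where $J$ collects the terms whose index is last in a period. Then $J\succeq0$ and $\|J\|\le2$, and $J$ involves only the first and last indices of periods. Moreover, $B=\Lambda L+B_0$, where $L$ is the direct sum of the path Laplacians of the clusters and $0\preceq B_0\preceq4hI$.

We have $L\bar u=B_0\bar u=0$. The matrix $L$ has rank $r$, and its positive eigenvalues lie in $[4/h^2,4]$. Thus $B$ has $s$ eigenvalues in $[0,4h]$ and $r$ eigenvalues in $[4\Lambda/h^2,5\Lambda]$. Let $\Pi$ be its spectral projector for the latter.

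A vector $x'$ in the null space of $I_N\otimes L$ takes a constant value $\xi_i/\sqrt{n_i}$ on cluster $i$. With $\xi_{Ns}=0$,
$$
x'^TTx'=\sum_{i<Ns}(\xi_i-\theta\xi_{i+1})^2\in\big[(1-\theta)^2\|x'\|^2,\ (1+\theta)^2\|x'\|^2\big].
$$
We also have $0\preceq T-\Lambda I_N\otimes L\preceq4hI$. If $x=x'+x''$ with $x''$ orthogonal to that null space, then
$$
\begin{aligned}
x^TTx&\ge(1-\theta)^2\|x'\|^2-8h\|x'\|\|x''\|+\frac{4\Lambda}{h^2}\|x''\|^2\\
&\ge\Big((1-\theta)^2-\frac{8h^4}{\Lambda}\Big)\|x\|^2 .
\end{aligned}
$$
By the minimax principle, the $Ns$ smallest eigenvalues of $T$ lie in
$$
[(1-\theta)^2-8h^4/\Lambda,\ (1+\theta)^2]. \tag{7.2}
$$

*Step 2: a banded approximation of $\Pi$.* On the circle $|\zeta|=2\Lambda/h^2$, the resolvent $R=(\zeta I-\Lambda L)^{-1}$ has norm at most $h^2/(2\Lambda)$. Hence $\|B_0R\|\le\vartheta\le\frac12$, and
$$
I-\Pi=\sum_{t\ge0}Y_t,\qquad Y_t=\frac1{2\pi\mathrm i}\oint R(B_0R)^t\,\mathrm d\zeta,\qquad\|Y_t\|\le\vartheta^t .
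$$
Each $Y_t$ is real and symmetric. It couples only clusters at distance at most $t$, because $R$ is block diagonal and $B_0$ is tridiagonal.

Let $x$ be one of $\bar u$, $e_0$ and $e_{P-1}$, and let $t<\ell$. Then $R(B_0R)^tx=\zeta^{-t-1}B_0^tx$. For the last two vectors, this uses the $\ell$ singletons at each end of the period. Consequently, $Y_0x=x$ and $Y_tx=0$ for $0<t<\ell$. The symmetric matrix
$$
\Phi=\frac{I-\sum_{t<\ell}Y_t}{1+2\vartheta^\ell}
$$
therefore satisfies
$$
\begin{gathered}
\|\Phi\|\le1,\qquad\|\Phi-\Pi\|\le4\vartheta^\ell,\qquad\Phi\bar u=\Phi e_0=\Phi e_{P-1}=0,\\
(\Phi^2)_{ij}=0\quad\text{if }|i-j|>2\ell h-2 .
\end{gathered}\tag{7.3}
$$
With $\hat\Pi=I_N\otimes\Pi$, it follows that $\hat\Pi J=O(\vartheta^\ell)$.

*Step 3: identifying the outliers of different periods.* Define
$$
V=\begin{bmatrix}I_N\otimes(I-\Phi^2)^{1/2}\\ \mathbf 1^T\otimes\Phi\end{bmatrix},\qquad
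A=\begin{bmatrix}(I-\hat\Pi)T(I-\hat\Pi)+\hat\Pi&0\\0&B\Pi+I-\Pi\end{bmatrix}.
$$
Let $v_j=Ve_j$ and $b=v_0$.

The matrix $T$ differs by $O(\vartheta^\ell)$ from $(I-\hat\Pi)T(I-\hat\Pi)+\hat\Pi T\hat\Pi$. The first summand has norm at most $4h+2$, while the second is at least $4\Lambda/h^2$ on the range of $\hat\Pi$. So the eigenvalues of the first summand on the range of $I-\hat\Pi$ are within $O(\vartheta^\ell)$ of (7.2). The other eigenvalues of $A$ are $1$ and the $r$ large eigenvalues of $B$. This proves the first claim.

Let $V'$ have the blocks $I-\hat\Pi$ and $\mathbf 1^T\otimes\Pi$. The inequality $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ for $X,Y\succeq0$ gives $V-V'=O(\sqrt N\vartheta^{\ell/2})$. The blocks of $AV'-V'T$ are $-(I-\hat\Pi)J\hat\Pi$ and $-(\mathbf 1^T\otimes\Pi)J$, and both are $O(\sqrt N\vartheta^\ell)$. Thus, for $C$ large enough,
$$
\|AV-VT\|\le\Delta. \tag{7.4}
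$$

*Step 4: exact orthogonality in the window.* We have
$$
V^TV=I+(\mathbf 1\mathbf 1^T-I_N)\otimes\Phi^2,
$$
so the $v_j$ are unit vectors. Let $u^{(i)}$ be $u$ with the entries after index $i$ set to zero. We claim that
$$
v_i^Tv_j=0,\qquad(Vu^{(i)})^Tv_j=0\qquad(0<j-i\le m+1). \tag{7.5}
$$

Since $\Phi\bar u=0$, complete periods of $u^{(i)}$ contribute nothing through $\Phi^2$. This settles the case in which $i$ and $j$ lie in the same period. Otherwise they lie in consecutive periods, at offsets $i'$ and $j'$, and (7.1) gives
$$
i'-j'\ge P-m-1>2\ell h-2 .
$$
By (7.3), $\Phi^2e_{j'}$ is supported on indices smaller than $i'$. The first product in (7.5) therefore vanishes, and the second is a multiple of $\bar u^T\Phi^2e_{j'}=0$.

At most one period of $u^{(i)}$ is nonzero and incomplete, so we also have $\|Vu^{(i)}\|=\|u^{(i)}\|$.

*Step 5: the runs.* Let $j\le NP-2$. In DIOM, answer the product with $(-1)^jv_j$ by $(-1)^jVTe_j$. By (7.4), the error is at most $\Delta$. By (7.5), exact orthogonalization returns the entries of $T$, with positive off-diagonal signs, and the next vector $(-1)^{j+1}v_{j+1}$. The pivots are $1/\alpha_j$, and so $|\zeta_j|=\rho_j$.

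For LBFGS, put $g_j=-\rho_jv_j$ and $d_j=\rho_j^2Vu^{(j)}$. Then
$$
d_j=-g_j+\frac{\rho_j^2}{\rho_{j-1}^2}d_{j-1}.
$$
Since $Tu^{(j)}=z_j/(\alpha_j\rho_j)$, we have $\rho_j^2VTu^{(j)}=(g_{j+1}-g_j)/\alpha_j$. Answer the product with $d_j$ by this vector, and scale the answer if $d_j$ is scaled. By (7.4) and Step 4, the error is at most $\Delta\|d_j\|$.

Because $d_j^Tg_{j+1}=0$, the line search returns $s_j=\alpha_jd_j$ and $y_j=g_{j+1}-g_j$. It remains to check that the two loops produce $d_j$ from the earlier pairs. By (7.5), all coefficients of the first loop vanish. In the second loop, $y_i^Tg_j=0$ for $j_*\le i\le j-2$. The last update has $y_{j-1}^Tg_j=\rho_j^2$ and $s_{j-1}^Ty_{j-1}=\alpha_{j-1}\rho_{j-1}^2$, and so gives the direction $\gamma d_j$.

In both runs, $x_j=V_jT_j^{-1}e_0$, where $T_j$ is the leading block of $T$. For LBFGS, this follows from $T\sum_{i<j}\alpha_i\rho_i^2u^{(i)}=e_0-\rho_je_j$. By (7.2) and (7.4), $\|b-Ax_j-\rho_jv_j\|\le2\Delta/(1-\theta)^2$. ∎

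To apply the theorem, we need a small admissible $s$. Write $s=2\ell+t$. Since $h\le2+r/t$, condition (7.1) holds if
$$
t+r-m\ge2\ell+2\ell r/t .
$$
One solution is $t=\lceil(m-r)_++2\ell+\sqrt{2\ell r}\rceil$, where $(\cdot)_+$ is the positive part. If $m<r$, another is $t=\lceil2\ell r/(r-m)\rceil$. These choices give, respectively,
$$
s\le(m-r)_++5\ell+\sqrt{2\ell r}\qquad\text{and}\qquad s\le\frac{5\ell r}{r-m}. \tag{7.6}
$$

We now compare the upper and lower bounds at a common precision of $p\log_2(\kappa/\varepsilon)$ bits. Fix $\chi\ge2$, $r\ge1$, $m\ge2$ and an integer $p$. Let $K(\varepsilon)$ be the supremum of the number of iterations of DIOM($m$) over all problems with $n>r$ and $\lambda_{r+1}\le\chi\lambda_n$, and over all errors allowed by $\delta=(\varepsilon/\kappa)^p$. With $\theta$ as in (1.2), let $\underline S$ and $\overline S$ be the lower and upper limits of
$$
K(\varepsilon)\,\frac{\log(1/\theta)}{\log(1/\varepsilon)}\qquad\text{as }\varepsilon\to0 .
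$$
They measure the worst-case slowdown relative to (1.2).

**Corollary 7.2.** *Let $p\ge4c$. If $m\ge r$, then*
$$
1+\frac{r}{m-r+25p+\sqrt{10pr}}\ \le\ \underline S\ \le\ \overline S\ \le\ 1+\frac r{m-r+1}.
$$
*If $m<r$, then*
$$
\underline S\ge1+\frac{r-m}{25p}.
$$
*In particular, let $p$ be fixed, $r\to\infty$ and $m/r\to\mu$. If $\mu>1$, both $\underline S$ and $\overline S$ tend to $\mu/(\mu-1)$. If $\mu<1$, they grow at least linearly in $r$. The lower bounds also hold for LBFGS($m$).*

*Proof.* Let $m\ge r$. The least $k$ satisfying (6.1) is asymptotic to
$$
\frac{m+1}{m+1-r}\cdot\frac{\log(1/\varepsilon)}{\log(1/\theta)}.
$$
For $\varepsilon$ sufficiently close to $0$, we have $\Gamma\le(\kappa/\varepsilon)^2$ and hence $\delta\le\Gamma^{-2c}$. Theorem 6.1 gives the upper bound.

For the lower bounds, fix $0<\theta'<\theta$. Apply Theorem 7.1 with $\theta'$ in place of $\theta$, and with
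$$
\ell=5p,\qquad\Lambda=1/\varepsilon,\qquad N=\Big\lceil\frac{\log(1/\varepsilon)}{s\log(1/\theta')}\Big\rceil .
$$
As $\varepsilon\to0$, eventually $\lambda_{r+1}\le\chi\lambda_n$. Since $\kappa=O(1/\varepsilon)$, the permitted error $\delta$ is at least a constant multiple of $\varepsilon^{2p}$. The relative error used is $\Delta/\|A\|=O(\sqrt N\varepsilon^{5p/2})$, which is eventually smaller. The run takes at least
$$
\frac Ps\cdot\frac{\log(1/\varepsilon)}{\log(1/\theta')}-P
$$
iterations. Letting $\varepsilon\to0$ and then $\theta'\to\theta$ gives $\underline S\ge1+r/s$. Now use (7.6). ∎

The threshold also appears for both methods on problems of polynomial size and conditioning.

**Corollary 7.3.** *Fix an integer $p\ge12c$, and let $r$ be sufficiently large. Consider problems with $\lambda_{r+1}/\lambda_n\le(r/\log r)^2$, with $\varepsilon=1/r$ and $\delta=(\varepsilon/\kappa)^p$.*

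1. *If $m\ge2r$, every run of DIOM($m$), and of LBFGS($m$) with $\gamma\ge1/\lambda_n$, stops within $4r$ iterations.*
2. *If $2\le m\le r/2$, there is such a problem, with $n=O(r^2)$ and $\kappa\le r^{10}$, on which both methods have runs of at least $r^2/(500p)$ iterations.*

*Proof.* Take $\chi=(r/\log r)^2$ and $k=4r$. Since $\log(1/\theta)\ge2/\sqrt\chi$, condition (6.1) holds for $m\ge2r$ and large $r$. There are at most two copies of $A$, and $\Gamma=8r^2\kappa\le(\kappa/\varepsilon)^3$. Hence $\delta\le\Gamma^{-4c}$, and Theorem 6.1 applies.

For the second claim, use Theorem 7.1 with
$$
\theta=1-\frac{4\log r}{r},\qquad\Lambda=r^8,\qquad N=r,\qquad\ell=8p .
$$
By (7.6), we may take $s\le80p$, and we have $h\le r+1$. For large $r$, the spectral condition holds, $\kappa\le r^{10}$ and $\vartheta\le r^{-4}$. Thus $\Delta/\|A\|=O(r^{3-16p})$, which is eventually below $r^{-11p}\le\delta$. Finally, $\rho_j>1/r$ as long as $s(1+j/P)\le r/5$. Since $P\ge r$, this covers all $j\le r^2/(500p)$. ∎

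## 8. Discussion

The results give a quantitative meaning to the role of memory observed in [3]. With a window of length $m$, an outlier costs at most one iteration in every $m+1$. Memory twice the number of outliers restores the exact-arithmetic bound to within a factor of about two. Memory half that number can leave a slowdown proportional to the number of outliers. Truncation at a trust-region boundary can only end a run earlier, so the iteration bounds also apply to strictly convex trust-region subproblems. We have not treated indefinite matrices.

The proofs also suggest why the two methods behave so similarly in the experiments of [3]. To first order, their orthogonality errors obey the same scalar recurrence, evaluated at $0$ for DIOM and at $1/\gamma$ for LBFGS. Lemma 3.2 controls that recurrence only below the spectrum. Our upper bound therefore does not cover smaller values of $\gamma$ or the usual adaptive scaling, although the lower bound does.

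Three further limitations remain. The exponent $c$ has not been optimized, so the theorems describe how the required precision scales and do not certify a given double-precision run. The lower bound concerns worst-case errors under Assumption 2.3, not a particular rounding rule. Finally, we do not know whether the factor $N$ in the precision required by Theorem 5.1 is necessary. It arises from (5.7), where we have no analogue of the Bessel argument used for DIOM. Removing it would extend the upper bound of Corollary 7.2 to LBFGS, while proving it necessary would separate the two methods.

## References

[1] N. Amsel et al., *Linear systems and eigenvalue problems: open questions from a Simons workshop*, arXiv:2602.05394, 2026.

[2] O. Axelsson and G. Lindskog, *On the rate of convergence of the preconditioned conjugate gradient method*, Numer. Math., 48 (1986), pp. 499–523.

[3] J. Bourhis, O. Cordelier, J.-P. Dussault, O. Mouhtal and D. Orban, *Quasi-Newton and Krylov methods for the solution of nonconvex trust-region subproblems*, arXiv:2605.23761, 2026.

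[4] T. Chen, *A simple stability analysis of the Lanczos algorithm in finite precision arithmetic*, arXiv:2608.21268, 2026.

[5] D. Ek and A. Forsgren, *Exact linesearch limited-memory quasi-Newton methods for minimizing a quadratic function*, Comput. Optim. Appl., 79 (2021), pp. 789–816.

[6] A. Greenbaum, *Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences*, Linear Algebra Appl., 113 (1989), pp. 7–63.

[7] A. Greenbaum, M. Rozložník and Z. Strakoš, *Numerical behaviour of the modified Gram–Schmidt GMRES implementation*, BIT, 37 (1997), pp. 706–719.

[8] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.

[9] A. V. Knyazev, *Repeated Lanczos eigenvectors as reflections in Plato's cave*, arXiv:2612.00429, 2026.

[10] T. G. Kolda, D. P. O'Leary and L. Nazareth, *BFGS with update skipping and varying memory*, SIAM J. Optim., 8 (1998), pp. 1060–1083.

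[11] J. Nocedal, *Updating quasi-Newton matrices with limited storage*, Math. Comp., 35 (1980), pp. 773–782.

[12] Y. Notay, *On the convergence rate of the conjugate gradients in presence of rounding errors*, Numer. Math., 65 (1993), pp. 301–317.

[13] C. C. Paige, *Error analysis of the Lanczos algorithm for tridiagonalizing a symmetric matrix*, J. Inst. Math. Appl., 18 (1976), pp. 341–349.

[14] C. C. Paige, *A useful form of unitary matrix obtained from any sequence of unit 2-norm n-vectors*, SIAM J. Matrix Anal. Appl., 31 (2009), pp. 565–583.

[15] C. C. Paige, M. Rozložník and Z. Strakoš, *Modified Gram–Schmidt (MGS), least squares, and backward stability of MGS-GMRES*, SIAM J. Matrix Anal. Appl., 28 (2006), pp. 264–284.

[16] B. N. Parlett and D. S. Scott, *The Lanczos algorithm with selective orthogonalization*, Math. Comp., 33 (1979), pp. 217–238.

[17] Y. Saad, *Iterative Methods for Sparse Linear Systems*, 2nd ed., SIAM, Philadelphia, 2003.

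[18] H. D. Simon, *The Lanczos algorithm with partial reorthogonalization*, Math. Comp., 42 (1984), pp. 115–142.
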